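# The Price of Training Small in Model Compression: From Rate–Distortion to the Necessity of Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Li, Oymak and Thrampoulidis showed that fitting a large linear model and pruning it can beat fitting the small model directly, even when the features to keep are known. Their comparison of particular estimators leaves open whether a better way of training small would do equally well. We determine what the best algorithm can achieve. In Gaussian regression with a Gaussian prior, the optimal excess risk of an $s$-parameter model learned from $n$ samples, with $B$ bits of training state and $K$ epochs, is asymptotically $(\sigma^2+D(KB))\,s/n$. Here $\sigma^2$ is the label noise and $D$ is Shannon's distortion–rate function of the *discarded* weights. The formula runs from the risk of training from scratch to the risk of dense training followed by pruning, and it shows that memory and epochs are exchangeable. The lower bound follows from a non-asymptotic inequality for general priors. For targets drawn from infinitely wide neural networks on the hypercube, we prove that the optimal risk descends a staircase in $KB$, with one step for each polynomial degree.

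## 1 Introduction

A small model can be trained directly, or it can be cut out of a large trained model. The second route is more expensive and often gives better results. One explanation is that the large model discovers which weights matter. Chang et al. [6] identified an advantage that survives when there is nothing to discover. Omitted features act as label noise in a direct fit, and a large model can remove this noise from the weights that are eventually kept. This raises two questions about all training procedures: *Is the large model necessary for this gain? How much of the gain is available at a given training size?*

We measure training size by the number $B$ of bits carried from one sample to the next. This counts weights, masks, optimizer variables and anything else the algorithm stores. We allow $K$ epochs and unlimited computation.

**Contributions:**

**(a) An exact law.** For linear Gaussian problems, Theorem 1 gives

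$$\text{optimal excess risk}=(1+o(1))\,\frac sn\,\big(\sigma^2+D(KB)\big). \tag{1}$$

Roughly, this holds when $s\ll B$ and $KB\ll n$. The total number of features is unrestricted. Only the product $KB$ matters, so doubling the number of epochs is worth exactly as much as doubling the state.

**(b) Necessity of overparameterization.** Theorem 2 is a non-asymptotic lower bound for any bounded prior on the discarded weights. Suppose their energy is spread evenly over $p-s$ features and $KB=o(p-s)$. Then no algorithm improves on training from scratch by a constant factor, even with reshuffled epochs (Corollary 1).

**(c) Nonlinear targets.** Theorem 3 treats non-Gaussian features that depend on a common input. For infinitely wide networks on $\{\pm1\}^d$, it shows that in the range $d^\ell\ll KB\ll d^{\ell+1}$, exactly the part of the target above degree $\ell$ acts as noise (Corollary 2). No Gaussian equivalence is assumed.

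### 1.1 Prior Art

**Pruning and distillation:** Analyses of pruning such as [6, 11, 14, 24] treat specified procedures or restricted classes of algorithms. Dao et al. [10] view the teacher in distillation as a nuisance estimate. Our upper bounds use the classical one-step correction with an estimated nuisance [3]. Liu et al. [17] argue empirically that exploring parameters over time can replace dense training. Formula (1) is a quantitative version of that principle.

**Learning with limited memory:** The closest work is by Brown, Bun and Smith [4]. They prove that one-pass learners of certain sparse models need much more memory than their output occupies, and they propose this as a reason to train large and then prune. Their difficulty, as in [22], is locating the relevant coordinates. Our learner is given those coordinates.

Other results concern multi-pass search problems [8, 18], high-accuracy regression [21], and the memory needed to estimate an entire vector or function [19, 25]. See [2] for a survey. In quantized estimation [26], a distortion term appears because the output is compressed. In (1) the output fits easily in memory, and the distortion concerns weights that are never output. To our knowledge, no exact memory–epoch–risk law of this kind was previously known.

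**Communication complexity:** We combine the van Trees inequality [13] with a Fisher information decomposition in the manner of [1]. The resulting two-party problem is related to Gap-Hamming [5] and correlation estimation [16]. We also use a Euclidean form of the density-restoring partitions of [15].

## 2 Problem Setup

We write $\log$ for the binary logarithm, $\mathbb B(c,t)$ for a closed Euclidean ball, and $\gamma$ for standard Gaussian measure. The letter $C$ denotes absolute constants that may change between occurrences.

**Data:** Given $(\theta,\omega)$, the samples $(x_t,y_t)_{t\le n}$ are i.i.d., with

$$y=a^\top\theta+b^\top\omega+\sigma z,\qquad a=\phi(x)\in\mathbb R^s,\quad b=\psi(x)\in\mathbb R^{p-s}. \tag{2}$$

Here $\sigma>0$, and $z\sim\mathcal N(0,1)$ is independent of $x$. The features $a$ are kept and the features $b$ are discarded. We assume $\mathbb E aa^\top=I$ and $\mathbb E ab^\top=0$. Gram–Schmidt puts any linear model with known invertible covariance in this form. Thus $\theta$ is the best small model, and the excess test risk of $\hat\theta$ is $\|\hat\theta-\theta\|^2$.

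We draw $\theta\sim\mathcal N(0,\mathrm{diag}(\lambda_1,\dots,\lambda_s))$, where $\lambda_1\ge\dots\ge\lambda_s>0$, and draw $\omega$ independently. The learner knows the priors, the input law, the feature maps and $\sigma$.

**Training algorithms:** A *$(B,K)$-learner* has a state in $\{0,1\}^B$ with a fixed initial value. It reads the samples $K$ times in the same order. Each update is an arbitrary measurable function of the time, the state and the entire current sample. The output $\hat\theta\in\mathbb R^s$ is a function of the final state. All these functions may depend on an independent random seed. Set

$$\mathcal E(n,B,K)=\inf_{(B,K)\text{-learners}}\mathbb E\|\hat\theta-\theta\|^2 .$$

Our lower bounds cover a larger class. An *$L$-block learner* divides the data into blocks of at most $L$ samples and sees a whole block in each update. It visits each block at most $K$ times, in any data-independent order. A $(B,K)$-learner is an $L$-block learner for every $L$. Training with reshuffled epochs is covered by $L=1$.

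## 3 Motivating Examples

### 3.1 Linear Gaussian Problems

**Definition 1 (LGP).** Model (2) is a *linear Gaussian problem* if $x=(a,b)\sim\mathcal N(0,I_p)$. It has a *Gaussian prior* if $\omega\sim\mathcal N(0,\mathrm{diag}(\lambda_{s+1},\dots,\lambda_p))$, where $\lambda_{s+1}\ge\dots\ge\lambda_p$.

The $\lambda_i$ are expected saliency scores in the sense of [6]. The distortion–rate function of $\omega$ is [7, Ch. 10]

$$D(R)=\min\Big\{\sum_{i>s}\lambda_i4^{-r_i}:\ r_i\ge0,\ \sum_{i>s}r_i\le R\Big\}.$$

Put $v(R)=\sigma^2+D(R)$ and $\kappa=v(0)/\sigma^2$.

For $n>s+1$, least squares on the kept features has expected excess risk $v(0)s/(n-s-1)$. For $n>p+1$, dense least squares followed by pruning has expected excess risk $\sigma^2s/(n-p-1)$. These correspond to the two ends of (1). Between them we have, for example:

- *Flat tail.* If $\lambda_i=\rho^2/(p-s)$ for $i>s$, then $D(KB)=\rho^2\,4^{-KB/(p-s)}$.
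- *Power law.* If $\lambda_i=i^{-1-\alpha}$ and $s\ll KB\ll p$, then reverse water-filling gives $D(KB)\sim\frac{1+\alpha}{\alpha}\big(\frac{1+\alpha}{2KB\ln2}\big)^\alpha$.

### 3.2 Wide Neural Networks

Let $x$ be uniform on $\{\pm1\}^d$. An infinitely wide fully connected network with Gaussian weights defines a centered Gaussian process $f$ with covariance

$$\mathbb E f(x)f(x')=\sum_{j\ge0}\mu_j\,(x^\top x'/d)^j,\qquad \mu_j\ge0,\quad \sum_j\mu_j<\infty. \tag{3}$$

The $\mu_j$ depend on the depth and the activation [9].

The coefficients of $f$ on the monomials $\chi_S(x)=\prod_{i\in S}x_i$ are independent Gaussians, with variances of the form $\mu_{|S|,d}/\binom d{|S|}$. In the expansion of $(x^\top x'/d)^j$, the fraction of terms with a repeated index tends to zero. Hence $(\mu_{j,d})_j\to(\mu_j)_j$ in $\ell_1$. Keeping $s$ monomials of $y=f(x)+\sigma z$ gives an instance of (2).

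## 4 Understanding the Benefits of Multiple Epochs

Suppose we have a rough small model $\theta_0$ and an estimate $\hat\omega$ of the discarded weights. On a set $I$ of further samples, form

$$\hat\theta=\theta_0+\frac1{|I|}\sum_{t\in I}a_t\big(y_t-a_t^\top\theta_0-b_t^\top\hat\omega\big). \tag{4}$$

**Lemma 1.** *In an LGP, if $\theta_0$ and $\hat\omega$ are computed from samples outside $I$, then*

$$|I|\;\mathbb E\|\hat\theta-\theta\|^2=(s+1)\,\mathbb E\|\theta_0-\theta\|^2+s\big(\sigma^2+\mathbb E\|\hat\omega-\omega\|^2\big).$$

*Proof.* Condition on $\theta,\omega,\theta_0,\hat\omega$. The error is an average of independent centered copies of $(aa^\top-I)(\theta-\theta_0)+a\,(b^\top(\omega-\hat\omega)+\sigma z)$. The two terms are uncorrelated, and $\mathbb E(aa^\top-I)^2=(s+1)I$. ∎

The correction (4) is linear in $\hat\omega$. In each epoch, the learner can therefore learn a different $B$-bit piece of $\hat\omega$, add its contribution to (4), and forget it. This uses a $KB$-bit model without ever storing it whole. The main task is to prove that nothing does better.

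## 5 Main Results

### 5.1 Exact Risk Characterization for Linear Gaussian Problems

All parameters may vary along a sequence of problems.

**Assumption 1.** We have $s\to\infty$, $\ \kappa\le s^{1/10}$, and $\min(n,KB)\ge s$.

**Assumption 2.** The resources satisfy $s\log^2n=o(B)$ and $\kappa^3KB\log^2n=o(n)$. The prior satisfies $\kappa\sigma^2=o(n\lambda_s)$ and $\lambda_1\le n\sigma^2$.

Assumption 2 says that the small model fits in memory and that there are enough data to learn $KB$ bits. It also says that the prior on $\theta$ is weak and has polynomial scale.

**Theorem 1 (Rate–distortion law).** *Consider LGPs with Gaussian priors.*

*(i) Under Assumption 1,*
$$\mathcal E(n,B,K)\ge(1-o(1))\,\frac{s}{n/v(KB)+1/\lambda_s}.$$

*(ii) Under Assumptions 1 and 2,*
$$\mathcal E(n,B,K)=(1+o(1))\,\frac sn\big(\sigma^2+D(KB)\big).$$

In the regime of (ii), the risk $\sigma^2s/n$ is therefore attainable if and only if $D(KB)=o(\sigma^2)$.

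Part (i) also applies when $n,p,s$ are proportional, as in [6]. Take a flat tail with fixed $\rho$, and let $\lambda_s\ge\lambda_{s+1}$, $s=p/10$, $n=2p$ and $KB=\Theta(p)$. For every fixed $\sigma>0$, the limiting excess risk is bounded below by a positive constant independent of $\sigma$. Dense least squares followed by pruning achieves $\sigma^2/10$.

### 5.2 A Non-asymptotic Bound for General Priors

Let $c_L=\mathbb E\|A\|_{\rm op}^2/s$ for a standard Gaussian $L\times s$ matrix $A$. Then $c_1=1$, and standard Gaussian matrix bounds give $c_L\le(1+\sqrt{L/s})^2+1/s$.

**Theorem 2 (Non-asymptotic converse).** *There is an absolute constant $C_0$ with the following property. Consider an LGP in which the law $\nu$ of $\omega$ is supported on $\mathbb B(0,\rho)$. Fix $\eta\in(0,1/8]$, $\Delta>0$ and an integer $L\ge1$, and let $\Lambda=\log\frac{\rho^2+\sigma^2}{\eta\min(\Delta,\sigma^2)}$. Suppose that*

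$$\sup_c\nu\big(\mathbb B(c,\sqrt\Delta)\big)\le2^{-R'}\quad\text{for some}\quad R'\ge KB+C_0\Big(\frac\Lambda\eta\Big)^3\Big(L+\frac{KB}L\Big). \tag{5}$$

*Then every $L$-block learner satisfies*

$$\mathbb E\|\hat\theta-\theta\|^2\ \ge\ s\left(\frac{(n+L-1)\,c_L\,(1+6\eta\Delta/\sigma^2)}{\sigma^2+\Delta}+\frac1{\lambda_s}\right)^{-1}.$$

It is not enough to observe that $B$ bits describe $\omega$ poorly. A learner can store information about the current features and correct for them later, after learning a different part of $\omega$. Information thus flows both into and out of each block. The proof shows that, to first order, only the $KB$ incoming bits matter. The outgoing bits contribute the term $KB/L$ in (5). Its main device is to represent the label noise as a perturbation of the features, which makes the block conditionally independent of $\omega$.

**Corollary 1 (Training from scratch is optimal among small learners).** *Fix $\rho,\sigma>0$, and consider LGPs with $\omega$ uniform on the sphere of radius $\rho$. Suppose $KB=o(p-s)$ and $n\lambda_s\to\infty$, with any $s\ge1$. Every learner that reads each sample at most $K$ times, in a data-independent order, satisfies*
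$$\mathbb E\|\hat\theta-\theta\|^2\ge(1-o(1))(\sigma^2+\rho^2)\,s/n.$$

When $s=o(n)$, this matches least squares on the kept features.

### 5.3 From Linear to Nonlinear Features

**Theorem 3.** *Fix $\sigma,M,\Delta>0$. Consider a sequence of models (2) with $|\phi_i(x)|\le M$, $\|\psi(x)\|\le M$, $\omega\sim\mathcal N(0,I)$ and $n\lambda_s\to\infty$. Suppose there are integers $L$ with $KB=o(L)$ and $L=o(n)$ such that the Gram matrix $G=(\psi(x_t)^\top\psi(x_{t'}))_{t,t'\le L}$ satisfies $\|G-\Delta I\|_{\rm op}\to0$ in probability. Then*
$$\mathcal E(n,B,K)\ge(1-o(1))(\sigma^2+\Delta)\,s/n.$$

**Corollary 2 (Memory staircase).** *Consider the target (3). Fix an integer $\ell\ge0$ and $\delta,\sigma>0$. Keep any $s$ monomials whose degrees $j$ satisfy $j\le\ell$ and $\mu_j>0$. Let $d\to\infty$ with*
$$d^{\ell+\delta}\le KB\le d^{\ell+1-\delta},\qquad s\log n=o(B),\qquad KB=o(n),\qquad \log n=O(\log d).$$
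*Then*
$$\mathcal E(n,B,K)=(1+o(1))\,\frac sn\Big(\sigma^2+\sum_{j>\ell}\mu_j\Big).$$

Ghorbani et al. [12] found a staircase for the risk of random features and kernel methods in predicting $f$ itself. The present staircase concerns a small model that fits in memory, and it binds every algorithm.

## 6 Conclusions and Future Directions

In these models, the denoising benefit of overparameterization cannot be obtained without paying for a large model, either in memory or in epochs. Formula (1) gives the exact price.

Several cases remain open. Theorem 1 does not cover $\sigma=0$, and it does not give the exact risk when $KB$ is comparable to $n$. Its optimal learner uses vector quantization, and we make no claim about its running time. For reshuffled epochs we prove lower bounds but do not determine the whole curve. For nonlinear targets we determine the plateaus of the staircase but not the transitions between them.

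## Organization of the Supplementary Material

1. Section A reduces learning to a two-party problem and records a Gaussian lemma.
2. Section B proves Theorem 2 and Corollary 1.
3. Section C proves Theorem 1.
4. Section D proves Theorem 3 and Corollary 2.

Throughout, $R=KB$.

## A From Learners to Two-Party Problems

Consider an $L$-block learner. For lower bounds we may fix its seed. Add unused samples so that the last block is also full. For block $j$, let $A_j\in\mathbb R^{L\times s}$ contain its kept features and let $z_j\in\mathbb R^L$ contain its noises. Let $\Xi_j$ collect the inputs and noises of all other blocks. Let $\Pi_j$ list the states just before and just after each visit to block $j$.

An *$R$-bit partition* of a product space consists of at most $4^R$ nonempty measurable rectangles $\mathcal A_\tau\times\mathcal B_\tau$, with each point of either factor lying in at most $2^R$ of the corresponding sides. For probability measures $P_1,P_2$ on the factors,

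$$\sum_\tau P_1(\mathcal A_\tau)P_2(\mathcal B_\tau)=1,\qquad \sum_\tau P_1(\mathcal A_\tau)\le2^R,\qquad\sum_\tau P_2(\mathcal B_\tau)\le2^R. \tag{6}$$

The level sets of $\Pi_j$ form an $R$-bit partition of (block $j$) × (other blocks). Indeed, each outgoing state is determined by the incoming state and block $j$. Each incoming state is determined by the previous outgoing state, if any, and the other blocks. There are at most $K$ states of each kind. The property persists when each factor is expressed as a function of another variable.

**Lemma 2.** *In model (2), let $\mathcal F_j$ be any $\sigma$-field containing $(\Pi_j,\theta,\omega,\Xi_j)$. Put $T_j=\sigma^{-1}\mathbb E[A_j^\top z_j\mid\mathcal F_j]$. Then*
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{s^2}{\sum_j\mathbb E\|T_j\|^2+s/\lambda_s}.$$

*Proof.* Let $\Pi$ be the list of all states, and let $\mathcal F$ be generated by $(\Pi,\theta,\omega)$. The gradient in $\theta$ of the joint log-density is
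$$S=S_0+\sigma^{-1}\sum_jA_j^\top z_j,\qquad S_0=(-\theta_i/\lambda_i)_{i\le s}.$$
Since $\hat\theta$ takes finitely many values, integration by parts gives $\mathbb E\langle\hat\theta-\theta,S\rangle=s$. The error is $\mathcal F$-measurable, so
$$s^2\le\mathbb E\|\hat\theta-\theta\|^2\cdot\mathbb E\Big\|S_0+\sum_jS_j\Big\|^2,\qquad S_j=\sigma^{-1}\mathbb E[A_j^\top z_j\mid\mathcal F].$$

Each event $\{\Pi=\tau\}$ is a product of events on individual blocks. The blocks are therefore independent given $\mathcal F$. For distinct blocks $j,k$,
$$\mathbb E\langle S_j,S_k\rangle=\sigma^{-2}\mathbb E\langle A_j^\top z_j,A_k^\top z_k\rangle=0.$$
Also $\mathbb E\langle S_0,S_j\rangle=0$ and $\mathbb E\|S_0\|^2\le s/\lambda_s$. Finally, $\Pi_j$ and the other blocks determine $\Pi$. Thus $\mathcal F\subset\mathcal F_j$, and Jensen's inequality gives $\mathbb E\|S_j\|^2\le\mathbb E\|T_j\|^2$. ∎

Taking $L=1$ and revealing everything yields the classical bound

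$$\mathcal E(n,B,K)\ge s/(n/\sigma^2+1/\lambda_s). \tag{7}$$

**Lemma 3.** *Let $W_1,\dots,W_L$ be independent standard Gaussian vectors, and let $\mathcal A$ be an event of probability $\alpha>0$. For $\eta\in(0,1)$, the matrix $\sum_i\mathrm{Cov}(W_i\mid\mathcal A)$ has at most $4\ln(1/\alpha)/(L\eta^2)$ eigenvalues below $(1-\eta)L$.*

*Proof.* Suppose there are $k\ge1$ such eigenvalues, and project every $W_i$ onto their eigenspace. Given $\mathcal A$, the resulting vector in $\mathbb R^{Lk}$ has average coordinate variance $u<1-\eta$. Its relative entropy with respect to $\gamma$ is at most $\ln(1/\alpha)$. By the Gaussian maximum-entropy inequality, that relative entropy is at least $\frac{Lk}2(u-1-\ln u)\ge Lk\eta^2/4$. ∎

## B Proof of the Non-asymptotic Bound

### B.1 Notation and the Main Estimate

Let $X$ be a standard Gaussian $L\times(p-s)$ matrix. Let $\omega\sim\nu$ and $z\sim\mathcal N(0,I_L)$, with all three independent, and put $r=X\omega+\sigma z$. Write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I_L)$.

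**Proposition 1.** *Assume (5). Let $\tau=\tau(X,\omega,r)$ be measurable, and suppose that for every fixed $r$ its level sets form an $R$-bit partition of the pairs $(X,\omega)$. Then every measurable $g$ satisfies*
$$\mathbb E\|X\omega-g(\omega,r,\tau)\|^2\ge(1-6\eta)\,L\,\frac{\sigma^2\Delta}{\sigma^2+\Delta}.$$

Condition (5) forces $\Delta<\rho^2$. Define
$$h=\frac L2\log\frac{e(\rho^2+\sigma^2)}{\eta^2\sigma^2}+\log\frac3\eta,\qquad k=\frac{4(R+h)}{L\eta^2},$$
$$\xi=h+(k+1)\log\frac3{\sqrt\eta},\qquad J=\Big\lceil\frac1\eta\ln\frac{\rho^2}\Delta\Big\rceil.$$
We have $h\le CL\Lambda$, $k\le C(R/L+\Lambda)/\eta^2$ and $J\le C\Lambda/\eta$. For a large enough $C_0$, it follows that $R+h+J\xi\le R'$. Also put
$$V=(1-4\eta)L\frac{\sigma^2\Delta}{\sigma^2+\Delta},\qquad\Phi=(2\pi\eta\sigma^2)^{-L/2}.$$

### B.2 Decomposing the Prior

Call a set $\mathcal P$ *spread*, with center $c$ and radius $t\ge\sqrt\Delta$, if $\mathcal P\subset\mathbb B(c,t)$ and
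$$\nu\big(\mathcal P\cap\mathbb B(c',\sqrt{1-\eta}\,t)\big)\le2^{-\xi}\nu(\mathcal P)\quad\text{for every }c'.$$

**Lemma 4.** *Every measurable set is a disjoint union of finitely many spread sets and a remainder of mass at most $2^{-R-h}$.*

*Proof.* Suppose the remaining set has mass above $2^{-R-h}$. Start with its intersection with $\mathbb B(0,\rho)$, at radius $t=\rho$. Whenever a ball of radius $\sqrt{1-\eta}\,t$ contains more than a $2^{-\xi}$ fraction of the current set, pass to the intersection and to that radius.

After $i\le J$ steps, the mass exceeds $2^{-R-h-i\xi}\ge2^{-R'}$. By (5), the radius then exceeds $\sqrt\Delta$. But after $J$ steps the radius would be at most $\rho e^{-\eta J/2}\le\sqrt\Delta$. So the process stops earlier, at a spread set of mass above $2^{-R'}$. Remove that set and repeat. ∎

### B.3 An Inequality for One Rectangle

**Lemma 5.** *For all measurable $\mathcal A,\mathcal B$, all $r\in\mathbb R^L$ and all measurable $g$,*
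$$\int_{\mathcal A\times\mathcal B}\varphi_\sigma(r-X\omega)\big(\|X\omega-g(\omega)\|^2-V\big)\,d\gamma\,d\nu\ \ge\ -V\Phi\,2^{-h}\Big[\gamma(\mathcal A)\nu(\mathcal B)+\frac{\gamma(\mathcal A)+\nu(\mathcal B)}{2^{R}}\Big].$$

*Proof.* Decompose $\mathcal B$ by Lemma 4. Since $\varphi_\sigma\le\Phi$, the remainder contributes at least $-V\Phi2^{-R-h}\gamma(\mathcal A)$. Fix a spread piece $\mathcal P$ with center $c$ and radius $t$. For $\omega\in\mathcal P$, write $u=\omega-c$.

**Moving the noise into the features.** Let $Z$ be an independent copy of $X$, and set
$$\epsilon^2=(1-\eta)\sigma^2/t^2,\qquad \sigma_u^2=\sigma^2-\epsilon^2\|u\|^2\ge\eta\sigma^2,\qquad Y=(X+\epsilon Z,\ Xc).$$
Gaussian convolution gives
$$\varphi_\sigma(r-X\omega)=\mathbb E_Z\,F(Y,\omega),\qquad F(Y,\omega)=\varphi_{\sigma_u}\big(r-Xc-(X+\epsilon Z)u\big)\in[0,\Phi].$$
Let $\alpha(Y)=\mathbb P(X\in\mathcal A\mid Y)$, computed with $X\sim\gamma$. The contribution of $\mathcal A\times\mathcal P$ equals

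$$\mathbb E_Y\int_{\mathcal P}F(Y,\omega)\,\alpha(Y)\Big(\mathbb E\big[\|X\omega-g(\omega)\|^2\mid Y,\ X\in\mathcal A\big]-V\Big)\nu(d\omega). \tag{8}$$

The conditional law of $X$ in (8) does not depend on $\omega$.

**Variance survives in most directions.** Given $Y$, we have $X=\mathbb E[X\mid Y]+\varsigma W$. Here $\varsigma^2=\epsilon^2/(1+\epsilon^2)$, and the rows of $W$ are independent standard Gaussians on $c^\perp$. Since $t^2\ge\Delta$,
$$\varsigma^2t^2\ge(1-\eta)\frac{\sigma^2\Delta}{\sigma^2+\Delta}.$$

Suppose $\alpha(Y)\ge2^{-R-h}$. Apply Lemma 3 on $c^\perp$, and let $H_Y$ be the span of $c$ and the exceptional eigenvectors. Then $\dim H_Y\le k+1$. Because $W\omega=Wu$,
$$\mathbb E\big[\|X\omega-g(\omega)\|^2\mid Y,\ X\in\mathcal A\big]\ge\varsigma^2(1-\eta)L\,\mathrm{dist}(u,H_Y)^2.$$
The right side is at least $V$ whenever $\mathrm{dist}(u,H_Y)^2\ge(1-2\eta)t^2$.

**Few points are close to $H_Y$.** Take a $\sqrt\eta\,t$-net of $H_Y\cap\mathbb B(0,t)$ with at most $(3/\sqrt\eta)^{k+1}$ points. If $\mathrm{dist}(u,H_Y)^2<(1-2\eta)t^2$, then $u$ is within $\sqrt{1-\eta}\,t$ of a net point. Since $\mathcal P$ is spread, these $\omega$ have mass at most
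$$(3/\sqrt\eta)^{k+1}2^{-\xi}\nu(\mathcal P)=2^{-h}\nu(\mathcal P).$$

On the exceptional pairs $(Y,\omega)$, including those with $\alpha(Y)<2^{-R-h}$, the integrand of (8) is at least $-V\Phi\alpha(Y)$. Elsewhere it is nonnegative. Hence (8) is at least
$$-V\Phi\big(2^{-R-h}+2^{-h}\gamma(\mathcal A)\big)\nu(\mathcal P).$$
Summing over the pieces proves the lemma. ∎

### B.4 Finalizing the Proofs

*Proof of Proposition 1.* For each $r$, sum Lemma 5 over the rectangles. By (6),
$$\int\varphi_\sigma(r-X\omega)\big(\|X\omega-g\|^2-V\big)\,d\gamma\,d\nu\ge-3V\Phi2^{-h}.$$
Integrate over the ball $\mathcal R=\{r:\|r\|^2\le L(\rho^2+\sigma^2)/\eta\}$. Its volume is at most $(2\pi e(\rho^2+\sigma^2)/\eta)^{L/2}$, so the choice of $h$ gives
$$\mathbb E\big[(\|X\omega-g\|^2-V)\mathbf 1_{r\in\mathcal R}\big]\ge-\eta V.$$
Markov's inequality gives $\mathbb P(r\in\mathcal R)\ge1-\eta$. Thus $\mathbb E\|X\omega-g\|^2\ge(1-2\eta)V$, which implies the claim. ∎

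*Proof of Theorem 2.* Let $X$ contain the discarded features of block $j$, and put $r=X\omega+\sigma z_j$. Let $\mathcal F_j$ be generated by $(\Pi_j,\theta,\omega,\Xi_j,A_j,r)$.

Condition on $(\theta,\Xi_j,A_j)$, which is independent of $(X,\omega,z_j)$. For fixed $r$, block $j$ is a function of $X$, since its labels are $A_j\theta+r$. The other blocks are functions of $\omega$. Proposition 1 therefore applies with $\tau=\Pi_j$.

Put $\bar z=\mathbb E[z_j\mid\mathcal F_j]$. Since $\sigma z_j=r-X\omega$, under this conditioning
$$\mathbb E\|\bar z\|^2=L-\mathbb E\|z_j-\bar z\|^2\le L\,\frac{\sigma^2+6\eta\Delta}{\sigma^2+\Delta}.$$
As $T_j=A_j^\top\bar z/\sigma$, we obtain
$$\mathbb E\|T_j\|^2\le s\,c_LL\,\frac{1+6\eta\Delta/\sigma^2}{\sigma^2+\Delta}.$$
Sum over the $\lceil n/L\rceil$ blocks and apply Lemma 2. ∎

*Proof of Corollary 1.* Fix $\eta$, and take $L=1$ and $\Delta=(1-\eta)\rho^2$. On the sphere, $\|\omega-c\|^2\le\Delta$ implies $c\ne0$ and $\langle\omega,c\rangle\ge\sqrt\eta\,\rho\|c\|$. This cap has mass at most $e^{-\eta(p-s)/2}$. Since $KB=o(p-s)$, condition (5) eventually holds. Apply Theorem 2 and let $\eta\downarrow0$. ∎

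## C Proof of the Rate–Distortion Law

Rescale so that $\sigma=1$. Then $D(0)\le\kappa$ and $\lambda_{s+i}\le\kappa/i$.

The function $\log v$ is convex, because it is a partial minimum of a log-sum-exp function over a convex set. It takes values in $[0,\log\kappa]$. Hence, for $\delta\in[0,1]$,

$$v((1+\delta)R)\ge\kappa^{-\delta}v(R),\qquad v((1-\delta)R)\le\kappa^\delta v(R). \tag{9}$$

### C.1 Proof of Part (i)

Set $L=\lceil\sqrt s\rceil$, $\eta=s^{-1/8}$ and $R'=(1+s^{-1/9})R$. Delete the first $L$ coordinates of $\omega$ to obtain $\omega'$. The remaining variances are at most $s^{-2/5}$. Let $D'$ be the distortion–rate function of $\omega'$ evaluated at $R'+1$.

Giving $\log s$ bits to each deleted coordinate shows that $D(R'+1+L\log s)\le D'+\kappa s^{-2}$. Since $R\ge s$, (9) gives

$$1+D'\ge(1-o(1))\,v(R). \tag{10}$$

If $\sqrt{D'}\le3s^{-1/10}$, the claim follows from (7) and (10). Otherwise, define $\sqrt\Delta=\sqrt{D'}-2s^{-1/10}$. Then $s^{-1/5}\le\Delta\le\kappa$ and $\Delta=D'-o(1)$.

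Starting from the Gaussian law of $\omega$, repeatedly remove a ball of radius $\sqrt\Delta$ whose remaining mass exceeds $2^{-R'-1}$. At most $2^{R'+1}$ balls are removed. We claim that their total mass is $o(1)$.

If any ball is removed, let $F$ be the distance from $\omega'$ to the set of centers with their first $L$ coordinates deleted. Shannon's converse gives $\mathbb EF^2\ge D'$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,F\le s^{-2/5}$. Thus $\mathbb EF\ge\sqrt{D'}-s^{-1/5}$, and Chebyshev's inequality gives $\mathbb P(F\le\sqrt\Delta)\le s^{-1/5}$. This proves the claim.

Remove also the set $\{\|\omega\|^2>s\kappa\}$, which has mass at most $1/s$. Let $\nu$ be the law of $\omega$ conditioned on what remains. Every ball of radius $\sqrt\Delta$ has $\nu$-mass at most $2^{-R'}$. With $\rho^2=s\kappa$, we have $\Lambda=O(\log s)$ and
$$(\Lambda/\eta)^3(L+R/L)=O(Rs^{-1/8}\log^3s)=o(Rs^{-1/9}).$$
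So (5) holds. Moreover, $c_L\le1+o(1)$, $L=o(n)$ and $\eta\Delta\to0$.

The Bayes risk under the original prior is at least $1-o(1)$ times the Bayes risk under $\nu$. Theorem 2 and (10) now give (i). ∎

### C.2 Proof of Part (ii)

The lower bound follows from (i), since $v(R)\le\kappa=o(n\lambda_s)$. For the upper bound, fix a small $\epsilon>0$ and a large absolute constant $C_1$. Put
$$\delta=\frac{\epsilon}{\log(2\kappa)},\quad q=\Big\lfloor\frac{\delta B}{\log n}\Big\rfloor,\quad N=\Big\lceil\frac{\kappa R}{\epsilon q}\Big\rceil,\quad m=Nq,\quad R_1=(1-C_1\delta)R.$$
Eventually $q\ge s\ge\kappa^{10}$ and $m\le2\kappa R/\epsilon\le n$.

**The codebook.** Take an optimal rate allocation for $D(R_1)$, and set its rates to zero beyond the first $m$ coordinates of $\omega$. Since $1-4^{-r}\le2r$, the distortion increases by at most $2\kappa R/m\le2\epsilon$. Divide these $m$ coordinates into $N$ consecutive chunks of size $q$. If necessary, pad with zero-variance coordinates, which are estimated by zero.

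Rogers' theorem [20] states that for $q\ge9$ and $T\ge1$, a ball of radius $T$ in $\mathbb R^q$ is covered by at most $Cq^{5/2}T^q$ unit balls. Apply it to cover $\mathbb B(0,\sqrt q)$ by balls of radius $\sqrt q\,2^{-r}$ with centers inside it. For $w\sim\mathcal N(0,I_q)$, we have $\mathbb E(\|w\|-\sqrt q)^2\le2$. This gives a code for $w$ with at most $qr+C\log q$ bits and mean squared error at most $q4^{-r}+5\sqrt q$.

For chunk $j\ge2$, use this code, rescaled coordinatewise by the standard deviations. Take $r$ to be the smaller of $\log n$ and the average allocated rate in chunk $j-1$. For chunk 1, use the grid $(n^{-10}\mathbb Z\cap[-n,n])^q$. Let $\mathcal C$ be the product codebook, extended by zeros.

Every variance in chunk $j$ is at most every variance in chunk $j-1$. Jensen's inequality therefore gives

$$\mathbb E\,\mathrm{dist}(\omega,\mathcal C)^2\le D(R_1)+2\epsilon+\kappa(n^{-2}+5/\sqrt q)+o(1)\le D(R_1)+3\epsilon. \tag{11}$$

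Each chunk uses at most $Cq\log n$ bits. Together they use at most $R_1+Cq\log n+CN\log q$ bits. Sort the chunks by code length and assign them cyclically to the $K$ epochs. Each epoch receives at most $\lceil N/K\rceil$ chunks, whose total length is at most
$$R_1/K+Cq\log n+C(N/K)\log q\le(1-C_1\delta)B+C\delta B.$$

**The pilot.** At the start of epoch 1, begin from zero and apply (4) with $\hat\omega=0$ on $\lceil3\log n\rceil$ successive batches. Each batch has size $\lceil2(s+1)\kappa/\epsilon\rceil$. By Lemma 1, each batch changes the mean squared error from $e$ to at most $(e+\epsilon)/2$. The initial error is at most $s\lambda_1\le n^2$. The resulting $\theta_0$ thus satisfies $\mathbb E\|\theta_0-\theta\|^2\le2\epsilon$. The pilot uses $o(n)$ samples, which later epochs skip.

**Learning the chunks.** Each epoch processes its assigned chunks one at a time. For a chunk, average the corresponding coordinates of $b_t(y_t-a_t^\top\theta_0)$ over the next $n_0=\lceil m\kappa/\epsilon^2\rceil$ samples. Store the index of the nearest codeword and clear the accumulator. The number of samples used for this in an epoch is at most
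$$n_0\lceil N/K\rceil=O(\epsilon^{-5}\kappa^3R\log^2n)=o(n).$$

Each coordinate average is conditionally unbiased and has mean squared error at most $2(\kappa+2\epsilon)/n_0$. The total squared error of all the averages therefore has expectation at most $6\epsilon^2$. Let $\hat\omega\in\mathcal C$ collect the codewords from all epochs. The triangle inequality and (11) give
$$\big(\mathbb E\|\hat\omega-\omega\|^2\big)^{1/2}\le\sqrt{D(R_1)+3\epsilon}+2\sqrt6\,\epsilon.$$

**The correction.** Let $I$ be the final $(1-o(1))n$ samples, which were not used above. In epoch 1, accumulate $a_t(y_t-a_t^\top\theta_0)$ over $I$. In each epoch $k$, subtract $a_tb_t^\top\hat\omega^{(k)}$ over $I$, where $\hat\omega^{(k)}$ contains that epoch's codewords. Then erase those codewords. This computes (4). Lemma 1 and (9) yield
$$\mathbb E\|\hat\theta-\theta\|^2\le(1+C\epsilon)\frac sn\,v(R_1)\le(1+C\epsilon)\,2^{C_1\epsilon}\,\frac sn\,v(R).$$

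**Finite precision.** Round each scalar summand and each pilot iterate to $n^{-10}\mathbb Z$. Clip summands at $\pm n^{10}$, and project pilot iterates onto $[-n^2,n^2]^s$.

Every unclipped summand has $L^8$ norm $O(n^3)$, so rounding and clipping change it by $O(n^{-10})$ in $L^2$. Projection increases the pilot error by at most the distance from $\theta$ to the box. That distance is superpolynomially small in $L^2$, since $\lambda_1\le n$. Each root-mean-square bound above therefore changes by $O(n^{-8})$ per stage, which is negligible.

The accumulators and the pilot occupy $C(q+s)\log n\le C\delta B$ bits. For large enough $C_1$, the whole state fits in $B$ bits. Letting $\epsilon\downarrow0$ proves (ii). ∎

## D Proofs for Nonlinear Features

### D.1 Proof of Theorem 3

Here we move the label noise into the weights. Fix a block $j$ and a coordinate $i\le s$, and condition on $(\theta,\Xi_j)$. Let $\mathbf a\in\mathbb R^L$ be column $i$ of $A_j$, and write $z=z_j$. Let $\Psi$ have the block's vectors $\psi(x_t)^\top$ as rows. Put
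$$G=\Psi\Psi^\top,\qquad U=\Psi^\top\mathbf a=\sum_t\phi_i(x_t)\psi(x_t).$$
The summands of $U$ are independent and centered. By Lemma 2, it suffices to prove that, uniformly in $i$, $j$, the conditioning and the learner,

$$\mathbb E\big(\mathbb E[\mathbf a^\top z\mid\Pi_j,\omega]\big)^2\le L\Big(\frac{\sigma^2}{\sigma^2+\Delta}+o(1)\Big). \tag{12}$$

Fix $\eta\in(0,1/2)$, and let $\mathcal G=\{\|G-\Delta I\|_{\rm op}\le\eta\Delta\}$. Revealing whether $\mathcal G$ holds can only increase the left side of (12). Its complement then contributes at most $M^2L\,\mathbb P(\mathcal G^c)=o(L)$. Write $\mathbb E'$ for expectation given $\mathcal G$. On $\mathcal G$ we have $\|U\|^2\le C_2L$, where $C_2=2\Delta M^2$.

**Decoupling.** Put $\varsigma^2=\sigma^2/(\sigma^2+(1+\eta)\Delta)$. Let $\omega_1,\omega_2,z'$ be independent standard Gaussian vectors, independent of the inputs. On $\mathcal G$, realize $\omega$ and $r=\Psi\omega+\sigma z$ as
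$$\omega=\varsigma\omega_1+\sqrt{1-\varsigma^2}\,\omega_2,\qquad r=\frac{\Psi\omega_2}{\sqrt{1-\varsigma^2}}+\Big(\sigma^2I-\frac{\varsigma^2}{1-\varsigma^2}G\Big)^{1/2}z'.$$
The square root exists on $\mathcal G$. Given the inputs, $r-\Psi\omega$ is Gaussian, has covariance $\sigma^2I$, and is uncorrelated with $\omega$. The joint law is therefore correct.

We can write $\sigma z=\zeta-\varsigma\Psi\omega_1$, where $\zeta$ does not involve $\omega_1$. Given the inputs, $\zeta$ is centered with covariance $\sigma^2I-\varsigma^2G$. Hence

$$\sigma\,\mathbf a^\top z=\mathbf a^\top\zeta-\varsigma\,U^\top\omega_1,\qquad \mathbb E'(\mathbf a^\top\zeta)^2\le\frac{L\sigma^2}{\mathbb P(\mathcal G)}\cdot\frac{\sigma^2+2\eta\Delta}{\sigma^2+\Delta}. \tag{13}$$

**The second term is nearly unpredictable.** Condition also on $\omega_2$. Block $j$ is now a function of its inputs and $z'$, while the other blocks are functions of $\omega_1$. These two sides are independent, and they remain independent given $\Pi_j=\tau$. With $\bar U=\mathbb E'[U\mid\Pi_j]$, it follows that
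$$\mathbb E'[U^\top\omega_1\mid\Pi_j,\omega_1]=\bar U^\top\omega_1.$$

By (6), the rectangles with $\gamma(\mathcal B_\tau)<\eta2^{-R}$ have total probability at most $\eta$. For every other $\tau$ of positive probability, Lemma 3 with one vector gives an orthogonal projection $Q_\tau$ such that
$$\mathrm{Cov}(\omega_1\mid\tau)\succeq(1-\eta)(I-Q_\tau).$$
Enlarge its range to include $\mathbb E'[U\mid\tau]$. The inequality persists, and the rank is at most $k=1+4(R+\ln(1/\eta))/\eta^2$. For these $\tau$,
$$\mathbb E'\big[((U-\bar U)^\top\omega_1)^2\mid\tau\big]\ge(1-\eta)\,\mathbb E'\big[\|(I-Q_\tau)U\|^2\mid\tau\big].$$
Since $\mathbb E'(U^\top\omega_1)^2=\mathbb E'\|U\|^2$, orthogonality of conditional expectation gives

$$\mathbb E'(\bar U^\top\omega_1)^2\le2\eta C_2L+\mathbb E'\max_\tau\|Q_\tau U\|^2. \tag{14}$$

**Bounding the maximum.** The $Q_\tau$ form a fixed list of at most $4^R$ projections. Under the original i.i.d. law of the inputs, symmetrization gives
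$$\mathbb E\max_\tau\|Q_\tau U\|\le2\,\mathbb E\max_\tau\|Q_\tau U_\varepsilon\|,\qquad U_\varepsilon=\sum_t\varepsilon_t\phi_i(x_t)\psi(x_t),$$
where the $\varepsilon_t$ are independent uniform signs.

For inputs in $\mathcal G$, every unit linear functional of $U_\varepsilon$ is sub-Gaussian with variance proxy $C_2$. A union bound over $1/2$-nets of the unit spheres of the ranges bounds the expectation over signs by $C\sqrt{C_2(k+R)}$. For all other inputs, that expectation is at most $M^2\sqrt L$.

Since $R=o(L)$ and $\mathbb P(\mathcal G^c)\to0$, we get $\mathbb E\max_\tau\|Q_\tau U\|=o(\sqrt L)$. Together with $\|U\|\le\sqrt{C_2L}$ on $\mathcal G$, this shows that the last term of (14) is $o(L)$, uniformly in $\omega_2$.

Now condition (13) on $(\Pi_j,\omega_1,\omega_2)$. Apply Jensen's inequality, the triangle inequality in $L^2$, and (14). Taking the limit and then letting $\eta\downarrow0$ proves (12). ∎

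### D.2 Proof of Corollary 2

**Lower bound.** Fix $J>\ell$ and put $\Delta=\sum_{\ell<j\le J}\mu_j$. The kept coefficients have variances $\Omega(d^{-\ell})$, so $n\lambda_s\to\infty$. If $\Delta=0$, use (7).

Otherwise, condition on all discarded coefficients whose degrees lie outside $(\ell,J]$. They add a fixed function of $x$ to the labels, which can be absorbed into the learner. Let $\psi$ list the monomials of degrees in $(\ell,J]$, multiplied by their prior standard deviations. Its norm is bounded. Choose $L$ with $KB=o(L)$, $L=o(n)$ and $L\le d^{\ell+1-\delta/2}$.

It remains to check the Gram condition. We use [23, Theorem 5.62]: if $w_1,\dots,w_L\in\mathbb R^N$ are independent and isotropic, with $\|w_t\|^2=N$ and $N\ge L$, then their Gram matrix $G_w$ satisfies
$$\mathbb E\|G_w/N-I\|_{\rm op}\le C\sqrt{\frac{\mathsf m\log L}N},\qquad \mathsf m=\frac1N\,\mathbb E\max_t\sum_{t'\ne t}\langle w_t,w_{t'}\rangle^2.$$

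Take $w_t=(\chi_S(x_t))_{|S|=j}$ and $N=\binom dj$, where $\ell<j\le J$. For $t\ne t'$, the variable $\langle w_t,w_{t'}\rangle/\sqrt N$ is a degree-$j$ polynomial of independent signs with second moment one. By Bonami's hypercontractive inequality, its $L^{2u}$ norm is at most $(2u)^{j/2}$ for $u\ge1$. Therefore $\mathsf m\le(2u)^jL^{1+1/u}$.

For a large fixed $u$, the bound on $\mathbb E\|G_w/N-I\|_{\rm op}$ tends to zero. Summing over $j$ with weights $\mu_{j,d}$ gives $\|G-\Delta I\|_{\rm op}\to0$ in probability. Apply Theorem 3 and let $J\to\infty$.

**Upper bound.** There are $O(d^\ell)$ monomials of degree at most $\ell$. Divide the discarded ones evenly among the epochs, and choose $n_0$ with $d^\ell=o(n_0)$ and $n_0=o(n)$. In each epoch, estimate the assigned coefficients by averaging $\chi_S(x_t)y_t$ over the first $n_0$ samples. Estimate $\theta_0$ in the same way in epoch 1. The total mean squared error of these estimates is $O(d^\ell/n_0)=o(1)$.

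Accumulate (4) on the remaining samples, one group per epoch, with rounding as in Section C.2. This needs $O((s+d^\ell/K)\log n)=o(B)$ bits.

By orthogonality of the monomials, (4) is conditionally unbiased. Since $\phi_i^2=1$, each coordinate has mean squared error at most
$$\frac{\sigma^2+\sum_{j>\ell}\mu_{j,d}+o(1)}{n-n_0}.$$
Summing over the $s$ coordinates matches the lower bound. ∎
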